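# Strongly Adaptive Online Conformal Prediction Can Have Zero Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an online conformal method that aggregates valid experts is itself valid. Strongly Adaptive Online Conformal Prediction (SAOCP) combines quantile trackers, each of which attains its target coverage on every bounded sequence. The known coverage bound for the combination involves a data-dependent quantity. We show that no unconditional bound is possible. For a 90% target and every lifetime multiplier $g\ge8$, which includes the settings of the original experiments, there is a bounded score sequence on which the empirical coverage of SAOCP tends to zero. The randomized variant fails in the same way with probability bounded away from zero, for every $\alpha\le1/2$ and $g\ge2$. The mechanism extends beyond SAOCP: any average of $m$ trackers with well-separated step sizes and weights bounded below can be driven down to coverage about $(1-\alpha)^m$.

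## 1 Introduction

Online conformal prediction adjusts the radius of a prediction set after each observation. The basic tracker of Gibbs and Candès (2021) has long-run miscoverage $\alpha$ on arbitrary data, but the quality of its sets depends on a step size. Several methods therefore run many trackers and combine them according to their quantile losses. SAOCP (Bhatnagar et al., 2023) does this with experts of different ages, in order to have small regret on every interval.

It is natural to expect that the combination keeps the coverage of its experts. Bhatnagar et al. bound the coverage error of a randomized variant in terms of a quantity $S_\beta(T)$, which measures how quickly the weights change. They regard this quantity as technical, and do not bound it for SAOCP's own weights. This leaves a basic question: *how low can the coverage of SAOCP be, given that all of its experts are valid?*

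Our contributions are as follows.

- We give a *relay construction*, in which valid experts of decreasing speed take turns missing (Section 3).
- We show that it defeats every averaging rule whose weights are bounded below (Section 4.1).
- We show that it drives the coverage of SAOCP to zero, with the published prior, lifetimes, warm start and coin-betting weights unchanged (Section 4.2).

### 1.1 Related work

**Regret and coverage.** The closest results are the examples of Angelopoulos, Jordan and Tibshirani (2025) and Ramalingam, Kiyani and Roth (2025), which show that small regret does not imply coverage. We share their idea of keeping the prediction slightly on one side of the score. Those examples choose the predictions by hand, so they do not decide whether a given algorithm covers. Gui, Barber and Ma (2026) also note that the regret bound of SAOCP does not directly give coverage. To our knowledge, no sequence on which SAOCP fails asymptotically was known.

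**Methods with unconditional coverage.** Such guarantees hold for trackers with decaying steps (Angelopoulos, Barber and Bates, 2024), for error integrators (Angelopoulos, Candès and Tibshirani, 2023), and under suitable bounds on linearized regret (Liu, Dobriban and Orabona, 2026). Each of these methods reacts to its own miscoverage. SAOCP reacts to its loss and to the miscoverage of its experts.

**Aggregation.** FACI (Gibbs and Candès, 2022) aggregates constant-step trackers with fixed-share weights. Its long-run coverage result concerns sampling an expert, with meta-parameters that tend to zero. A majority vote at most doubles miscoverage (Gasparin and Ramdas, 2024). Our results show that no such factor exists for averaging.

## 2 Preliminaries

In round $t$ an algorithm outputs a radius $\hat s_t$ and then sees a score $S_t\in[0,D]$. A radius $x$ *misses* if $x<S_t$ and *covers* otherwise. Its loss is $\ell_t(x)=\max\{(1-\alpha)(S_t-x),\alpha(x-S_t)\}$. Write
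$$\mathrm{Cov}(T)=\frac1T\sum_{t\le T}\mathbf 1\{\hat s_t\ge S_t\}.$$

**Trackers.** A tracker updates its radius by $x\leftarrow x+\gamma(\mathrm{err}-\alpha)$, where err indicates its own miss. In ACI the step size $\gamma$ is constant. In SF-OGD it is $\gamma=\eta/\sqrt{\sum(\mathrm{err}-\alpha)^2}$, where the sum includes the current round and $\eta=D/\sqrt3$.

We use two facts from Bhatnagar et al. (2023, Appendix A.1 and Section 4.2). For $\alpha\le1/2$, an SF-OGD tracker started in $[0,D]$ stays in $[-\eta,D+\eta]$. After $a$ rounds, uniformly over score sequences, its miss frequency is
$$\alpha+O(a^{-1/4}\log a).\tag{1}$$

**SAOCP.** Expert $i$ is an SF-OGD tracker born in round $i$ at the radius $\hat s_{i-1}$, with $\hat s_0=\hat s_1=0$. It is active for $g2^{\nu(i)}$ rounds, where $\nu$ is the 2-adic valuation. Let $x_{i,t}$ be its radius, and put $w_{i,i}=0$. Let $h_{i,t}=(\ell_t(\hat s_t)-\ell_t(x_{i,t}))/D$ if $w_{i,t}>0$, and let $h_{i,t}$ be the positive part of this number otherwise. Then
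$$w_{i,t+1}=\frac{\sum_{j=i}^t h_{i,j}}{t-i+1}\Big(1+\sum_{j=i}^t w_{i,j}h_{i,j}\Big).$$
This is the coin-betting scheme of Jun et al. (2017). The active experts get weights $p_{i,t}\propto\pi_i[w_{i,t}]_+$, where $\pi_i=i^{-2}(1+\lfloor\log_2i\rfloor)^{-1}$. If no $w_{i,t}$ is positive, then $p_{i,t}\propto\pi_i$.

SAOCP outputs $\hat s_t=\sum_ip_{i,t}x_{i,t}$. Its *randomized variant* outputs the radius of one expert drawn from $p_{\cdot,t}$.

## 3 The Relay Construction

This section is an informal overview. Suppose that trackers with step sizes $\gamma_1\gg\dots\gg\gamma_m$ start at a common level. After $K$ rounds of low scores, tracker $j$ has descended by $\alpha\gamma_jK$.

Now let the algorithm follow tracker 1, and keep the score just above it. That tracker climbs back, missing in every round, while the slower trackers keep covering and descending. It reaches tracker 2 at about time $K/(1-\alpha)$. Tracker 2 takes over, and reaches tracker 3 at about time $K/(1-\alpha)^2$. After about $K/(1-\alpha)^m$ rounds, all trackers are back at the starting level. Each has missed an $\alpha$ fraction of the time, but the algorithm has covered only $K$ times.

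For SAOCP, the difficulty is to make the weights follow this schedule when only the scores can be chosen. Normalization gives an expert all the weight when it alone has $w_{i,t}>0$, however small that value is. We keep SAOCP in such a state. A rival that obstructs a change of leader is given a tiny gain and then a much larger loss, which keeps its weight at zero for many rounds.

## 4 Theory

### 4.1 Averaging

**Theorem 1.** *Fix $\alpha\in(0,1)$, $m\ge1$, $\lambda\in(0,1/m]$ and $\varepsilon>0$. There are step sizes for $m$ ACI trackers started at $D/2$ with the following property. For every deterministic rule that outputs a weighted average of the trackers, with all weights at least $\lambda$ in every round, some sequence in $[0,D]$ gives*
$$\limsup_{T\to\infty}\mathrm{Cov}(T)\le(1-\alpha)^m+\varepsilon.$$

The proof is in Appendix B.1. The theorem applies to the plain mean and to averaging with fixed-share weights. In contrast, drawing one of the same trackers uniformly gives long-run coverage exactly $1-\alpha$. A coverage proof for a sampled rule therefore need not transfer to its averaged version.

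### 4.2 Coverage of SAOCP

**Theorem 2.**

*(a) Let $\alpha=0.1$ and $g\ge8$. There is an infinite sequence of scores in $[0,D]$ on which SAOCP has $\mathrm{Cov}(T)\to0$.*

*(b) Let $\alpha\in(0,1/2]$ and $g\ge2$. There are $p>0$ and $\varepsilon_T\to0$ such that, for every $T$, some fixed sequence in $[0,D]^T$ makes the randomized variant satisfy $\mathbb P(\mathrm{Cov}(T)\le\varepsilon_T)\ge p$.*

The proof is in Appendices B.2–B.6. Every expert satisfies (1) on these sequences.

**Comparison with the known bound.** Bhatnagar et al. bound the error of the randomized variant by $O(T^{1/2-\beta}+T^{\beta-1}S_\beta(T))$ for $\beta\in(1/2,1)$. Their error is computed from the $p_{\cdot,t}$-weighted miss indicators. On the event in (b), all but $o(T)$ rounds put the entire weight on an expert that misses. Their bound then forces $S_\beta(T)=\Omega(T^{1-\beta})$ for every such $\beta$, so its dependence on $S_\beta(T)$ cannot be removed.

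**Scope.** Theorem 2 is asymptotic, and its scores are tuned to very high precision. It does not predict behavior on typical data. The probability $p$ may be very small. The restriction to $\alpha=0.1$ in (a) enters only through an explicit initial segment (Lemma 7). We have not constructed that segment for general $\alpha$.

## 5 Conclusion

Valid experts can be combined into a predictor that almost never covers, and SAOCP is such a combination at its standard settings. It remains open how large its coverage error can be when the scores have bounded conditional densities.

## A Basic Properties of SAOCP

Assume $\alpha\le1/2$, and rescale so that $\eta=1$ and $D=\sqrt3$. For the randomized variant we build the scores along one prescribed sequence of draws, and bound its probability at the end. Thus $\hat s_t$ is known when $S_t$ is chosen.

**Ages.** Expert $i$ has age $t-i$ in round $t$. Among $R$ consecutive births, at most $1+gR/\Lambda$ have lifetime at least $\Lambda$. In particular, at most $g+1$ active experts have age in any range $[2^j,2^{j+1})$.

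**Balances.** Call $\ell_t(\hat s_t)-\ell_t(x_{i,t})$ the *gain* of expert $i$, and $B_i=D\sum_{j<t}h_{i,j}$ its *balance*. When $B_i\le0$, call $d_i=-B_i$ its *debt*.

At age $a\ge1$, the factor $1+\sum_jw_{i,j}h_{i,j}$ is multiplied by $1+B_ih_{i,t}/(Da)$. Losses and debts are below 3. In our runs, positive balances are at most $0.01$, and so are the gains of experts with positive debt. Each multiplier therefore lies in $[1/2,2]$. It follows that $w_{i,t}$ has the sign of $B_i$, and that any two experts with positive balances satisfy
$$M_t^{-1}\,B_i/B_j\le p_{i,t}/p_{j,t}\le M_t\,B_i/B_j,\tag{2}$$
where $M_t$ is increasing and depends only on $t$.

**Gains.** Let $z\ge0$. An expert at distance $r$ from $\hat s_t$, on the same side as the score, gains
$$\min\{z-\alpha r,(1-\alpha)r\}\ \text{ if }S_t=\hat s_t+z,\qquad\min\{z-(1-\alpha)r,\alpha r\}\ \text{ if }S_t=\hat s_t-z.\tag{3}$$
An expert on the other side has a nonpositive gain that does not depend on $z$.

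Hence an expert with debt $d\ge0$ at distance $r>0$ above $\hat s_t$ turns positive exactly when $z$ exceeds its *threshold*. The threshold is $d+\alpha r$ if this is less than $r$, and infinite otherwise. Thresholds below $\hat s_t$ are defined in the same way.

**Moves.** A state is *calm* if exactly one expert, the *leader*, has positive balance. Then $\hat s_t$ is the leader's radius $x$. We use the following moves.

- *Ride down:* play $S_t=x$.
- *Ride up:* play $S_t=x+z\le D$, with $z>0$ less than $\alpha$ times the distance to the nearest expert above $x$. SAOCP misses. Neither kind of ride changes any balance.
- *Hover:* ride up when $x\le1$ and down otherwise. After its first miss, an expert moves by at most $1/\sqrt2$ per round, so hovering keeps the leader in $(0,D)$.
- *Mark:* play just beyond the smallest threshold on one side. The experts attaining it receive positive balances, as small as we wish.
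- *Settle:* play $S_t=\hat s_t$. No gain is positive, and each expert with positive balance pays its own loss.

By (2), marks can be made so small that, in the following round $t$, the radius $\hat s_t$ is as close to the leader as we wish. We also require that the marked experts have total weight at most $2^{-t-2}$, and that the leader's balance changes by at most that fraction. Once there is a leader, it is always the prescribed draw.

## B Proofs for Section 4

### B.1 Proof of Theorem 1

Let $H=D/2$, $\Lambda=(1-\alpha)^{-m}$ and $\gamma_j=\gamma r^{j-1}$. We choose $r$ small, then $K$ large, then $\gamma$ small. Repeat the following cycle. Play $S_t=0$ for $K$ rounds, and then play $S_t=\min\{H,\hat s_t+\gamma\}$ for as long as $\hat s_t<H$. The rule covers at most $K$ times per cycle.

Let $y_j=H-x_j$ be the depth of tracker $j$. All scores are at most $H$, so $y_j\ge-\gamma$. The lower bound on the weights gives
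$$y_j\le(H-\hat s_t+\gamma)/\lambda.\tag{4}$$
Thus $y_j\le\gamma/\lambda$ when a cycle starts, and $y_j\le\gamma/\lambda+\gamma_j\tau$ after $\tau$ of its rounds. For small $\gamma$, every tracker covers during the first $K$ rounds.

Consider a cycle of length $P\le\Lambda K$. Let $\tau_j$ count its rounds before the first miss by one of the trackers $j,\dots,m$, with $\tau_j=P$ if there is none. Put $\tau_{m+1}=P$.

Fix $j\le m$. At time $\tau_{j+1}$, either the cycle has ended or some tracker $i>j$ has $x_i<\hat s_t+\gamma$. In both cases (4) gives
$$y_j\le3\gamma/\lambda^2+r\gamma_j\Lambda K/\lambda.$$
By the update rule, tracker $j$ has by then missed at least $\alpha\tau_{j+1}-(y_j+\gamma)/\gamma_j$ times. It has also missed at most $\tau_{j+1}-\tau_j$ times. Therefore
$$(1-\alpha)\tau_{j+1}\ge\tau_j-\zeta K,\qquad\zeta=\frac{r\Lambda}{\lambda}+\frac{4r^{1-m}}{\lambda^2K}.$$
Since $\tau_1\ge K$, we get $P\ge(1-m\zeta)\Lambda K$. Longer cycles satisfy this bound too, and an endless cycle gives limiting coverage zero. As $\zeta$ can be made arbitrarily small, the theorem follows. ∎

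### B.2 Bringing Two Experts Together

Let $n=2^k$ and $u=n^{-1/2}$, and consider the block of rounds $[n,2n)$.

Call $s\in(1,2)$ *generic* if it is not dyadic and the numbers $\sqrt{s-\sigma}$, for dyadic $\sigma<s$, are linearly independent over $\mathbb Q(\alpha)$. All but countably many $s$ are generic. Indeed, each of the countably many nontrivial relations is analytic in $s$. It is not identically zero, because its derivative is unbounded near its largest $\sigma$.

Fix a generic $s$, and let $\mathcal A(s)$ be the set of dyadic $\sigma>0$ with $\sigma<s<\sigma+g2^{\nu(\sigma)}$. Identify $\sigma$ with the expert born in round $\sigma n$. By (1), an expert of age $a$ has $\sum(\mathrm{err}-\alpha)^2=\alpha(1-\alpha)a+o(a)$. So, as $k\to\infty$ and $t/n\to s$,
$$\gamma_\sigma/u\to v_\sigma:=\big(\alpha(1-\alpha)(s-\sigma)\big)^{-1/2}>1.$$
Over $R$ rounds this step size changes by a relative amount $O(R/n)$.

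Fix a finite *team* in $\mathcal A(s)$, and choose the following in order.

1. Let $C_0=7\max v_\sigma$ over the team. Take $0<\rho\le\alpha/100$ with $3\rho<(1-\alpha)|v_\sigma-v_{\sigma'}|$ for distinct members.
2. Take $\delta>0$ small. Call $\sigma\in\mathcal A(s)$ *old* if $s-\sigma\ge\delta$. There are finitely many old experts, and they include the team.
3. Take $F$ large. Call an expert *fresh* if its age is at most $F^2$.
4. Take a short open interval $U\ni s$. For $t/n\in U$, the old experts are active and all other active experts have age below $2\delta n$.
5. Take $k$ large.

In B.2–B.4, all rounds satisfy $t/n\in U$ and the leader belongs to the team. In every use, $\hat s_t$ has also moved by $O(u)$ per round during the preceding $F^2+2$ rounds. Write $x$ for the leader's radius and $e$ for the radius of another member, the *target*.

**Lemma 3.** *From a calm state with $|x-1|\le1/3$ and $|e-x|\le C_0u$, between $F$ and $2F$ rides lead to a round, called an* appointment, *in which:*

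1. *$e-x\in[\rho u,2\rho u]$;*
2. *no other old expert and no fresh expert lies in $(x,x+2\rho u/\alpha]$;*
3. *if the leader misses, then in the next round no old or fresh expert, apart from the leader and the target, is within $\rho u$ of the leader.*

*Proof.* We define a plan of length $N$ for each $N\in[F,2F]$. Treating the old step sizes as constant causes errors $o(u)$.

Suppose first that $\gamma_e>\gamma_x$. Ride up $N$ times. After $O(1)$ rounds, $e-x$ stays in the interval of length $\gamma_e$ with right endpoint $(1-\alpha)(\gamma_e-\gamma_x)$. This interval contains $[\rho u,2\rho u]$ in its interior.

Suppose instead that $\gamma_e<\gamma_x$. Ride down $N-j$ times and then up $j$ times. After $O(1)$ rounds the target is above the leader and covers. As long as it stays above, the final gap is $O(u)+\alpha(\gamma_x-\gamma_e)N-j\gamma_x$, where the first term does not depend on $N$ or $j$. Choose $j$ to put this gap in $(0,\gamma_x]$. The gap decreases during the ascent, so the target does stay above. Moreover $cF\le j\le\alpha N+O(1)$, with $c>0$ depending only on the team.

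In both cases, the slower of the two experts, say $\sigma_0$, moves by a fixed amount $\chi\gamma_{\sigma_0}$ per round after the first $O(1)$ rounds. Here $\chi\in\{1-\alpha,-\alpha\}$. Every other old expert $\sigma$ moves by $-\alpha\gamma_\sigma$ modulo $\gamma_\sigma$, whatever its errors. As $N$ increases, the final phases $(x_\sigma-x_{\sigma_0})/\gamma_\sigma$ modulo 1 therefore rotate, with frequencies close to
$$\omega_\sigma=-\alpha-\chi\sqrt{(s-\sigma)/(s-\sigma_0)}.$$

Condition 1 holds on an arc of phases of the faster member. For each remaining old expert, conditions 2 and 3 hold outside two arcs of total length less than $1/2$. So these conditions hold, with a margin, on a box in the torus.

Since $s$ is generic, $1$ and the $\omega_\sigma$ are rationally independent. By Weyl's theorem, the visit frequency of this rotation to a box tends to the volume of the box, uniformly in the starting point. For large $F$, at least $c'F$ plans thus satisfy all conditions on old experts, with $c'>0$ independent of $F$. The margin absorbs the approximation errors once $U$ is short and $k$ is large.

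It remains to handle fresh experts. Such an expert is displaced from its birth radius by an element of a finite set that depends only on $\alpha$ and $F$. Its birth radius is within $O(F^2u)$ of the leader. For large $k$, it can therefore violate condition 2 or 3 only by sitting exactly at its birth radius.

A birth radius played during the final ascent is at least $u/2$ below the leader, and is harmless. Only $O(\log F)$ fresh experts were active when the plan began. An expert born during the descent needs lifetime at least $cF$ to matter. There are $O(1)$ such births in $2F$ rounds of descent, and all plans follow that same descent.

This leaves $O(\log F)$ relevant birth radii. Since $\sigma_0$ moves monotonically by at least $\alpha u$ per round, each of them rules out $O(1)$ values of $N$. Some plan remains when $F$ is large. ∎

### B.3 Changing the Leader

**Lemma 4.** *There is a decreasing function $b_*(n)>0$ with the following property. Suppose that the state is calm, $|x-1|\le1/8$, and the leader has balance $b\le b_*(n)$. Suppose that $|e-x|$ and the target's debt are at most $Ru$. Then $O(R+\log n)$ rounds lead to a calm state in which the target is the leader. The former leader has debt at most $C_0u$, and no other old expert's debt has increased.*

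*For SAOCP, the new balance can be made arbitrarily small. For the randomized variant it is $b^{1/3}$, and the prescribed draw in the last round fails with probability at most $M_{2n}b^{2/3}$.*

*Proof.* Ride toward the target until $|e-x|\le C_0u$, and then make appointments repeatedly. If the leader is more than $1/4$ from level 1 during the first ride or after an appointment, hover until both experts are back near level 1 and within $C_0u$ of each other. This takes $O(\sqrt n)$ rounds and follows $\Omega(\sqrt n)$ other rounds, so it costs only a constant factor in time.

At an appointment, put $\Delta=e-x$ and $z_e=d_e+\alpha\Delta$. Let $z_*$ be the minimum of $\Delta$ and the thresholds of the experts other than the target. Let $\kappa=100^{-n}$. There are three cases.

**Case 1: $z_e\le z_*-\kappa$.** Play $S_t=x+z_e+b'$ with $0<b'<\kappa$. Only the target turns positive, with balance $b'$. It covers and the leader misses, so the target ends at least $u/3$ below the former leader. Declare the target the leader, and settle.

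In the randomized variant take $b'=b^{1/3}$. The former leader loses more than $b$, and (2) gives the probability bound.

For SAOCP, let $b$ denote the former leader's current balance, and let $b'$ range over $[b^{2/3},b^{1/3}]$. By (2), the former leader's weight is of order $b/b'$, up to factors depending on $n$. It again loses more than $b$. The target is left with $b'-(1-\alpha)(\hat s-e)$, where $\hat s-e$ is of order $b/b'$. For small $b$, this balance is negative at $b'=b^{2/3}$ and positive at $b'=b^{1/3}$. By continuity it takes every sufficiently small positive value. In both variants the procedure ends.

**Case 2: $z_e>z_*$, or $z_e=z_*=\Delta$.** If $z_*=\Delta$, play $S_t=e$. The state stays calm, and $d_e$ falls by $(1-\alpha)\Delta$. Otherwise mark the experts with threshold $z_*$, overshooting it by less than $\kappa$, and settle.

**Case 3: $z_*-\kappa<z_e\le z_*$ and $z_e<\Delta$.** Mark the target, together with any expert that has the same threshold. If there is such an expert, settle.

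Otherwise, consider the scores $\hat s-\theta$, $0<\theta\le n^{-2}$, for the next round. Each of them puts the target back in debt. If one of them makes another expert positive, mark at the first such threshold and then settle.

If none does, choose $\theta_0=n^{-2}8^{-l}$ with $1\le l\le2n+1$ so that no expert lies below $\hat s$ at a distance in $[\theta_0,4\theta_0]$. This is possible because these intervals are disjoint. By (3), as $\theta$ varies over $[\theta_0,2\theta_0]$, all resulting radii and all balances other than the target's stay fixed. The target's debt varies over an interval of length $\theta_0$.

Imagine continuing with Case 2 throughout, as if that debt were infinite. This run does not depend on $\theta$. Each of its at most $n$ appointments would have $|z_e-z_*|\le\kappa$ only for an interval of initial debts of length $2\kappa$. Since $2n\kappa<\theta_0$, we can choose $\theta$ to avoid all these intervals. We then follow the imagined run until Case 1 occurs, and Case 3 does not recur.

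**Counting appointments.** Let $J$ be the number of appointments so far. Let $J'$ count those in which an expert other than the target was marked, and call such an expert a *rival*. Below, $C$ depends only on $\alpha$, $g$ and the team.

Case 3 occurs at most $J'+1$ times and leaves $d_e\le C_0u$. Case 2 without a rival reduces $d_e$ by at least $\rho u/2$. Hence
$$J\le C(1+R+J').\tag{5}$$

By Lemma 3, a rival has age $a\in(F^2,2\delta n)$. When marked, it is within $u$ of the leader and moves by at least $\alpha/\sqrt{a+1}$. The leader moves by at most $C_0u$. For small $\delta$, settling thus leaves the rival with debt at least $\alpha^2/(3\sqrt{a+1})$, unless it has expired.

To be marked again, the rival must repay this debt. It regains at most $3\rho u$ per appointment. That is at most a fraction $Cu\sqrt a$ of the debt, where $a$ is now its current age. Summing over dyadic age ranges below $2\delta n$, these fractions total at most $C\sqrt\delta$ per appointment. So there are at most $C\sqrt\delta J$ repeated marks.

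For first marks, $O(\log n)$ experts were active initially. The procedure has lasted at most $C(R+FJ)$ rounds, and each rival has lifetime above $F^2$. Therefore
$$J'\le C(R+\log n)+C(\sqrt\delta+1/F)J.$$
With $\delta$ small and $F$ large, this and (5) give $J=O(R+\log n)$. So Case 1 occurs within the stated time. No old expert is a rival, which gives the claim about the other debts. ∎

### B.4 Running the Relay

**Lemma 5.** *For every generic $s$ and every $\varepsilon>0$, there is an open interval $U\ni s$ with the following property. Let $V\subseteq U$ be an interval. Suppose that, as $t/n$ enters $V$, the state is calm and expert $n$ is the hovering leader, with sufficiently small balance. For large $k$, the scores in $nV$ can be chosen so that at most $\varepsilon|V|n$ rounds are covered, and expert $n$ is the hovering leader of a calm state at the end.*

*Proof.* All binary truncations of $s$ belong to $\mathcal A(s)$, and they converge to $s$. We can therefore choose a team of any size $m$ with $\gamma_{j+1}\le\gamma_j/2$, whose last member is expert $n$. Take $m$ with $(1-\alpha/2)^m<\varepsilon/2$.

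First make each member the leader once, ending with member $m$ and hovering between changes. Then hover until all members are within $C_0u$ of level 1. By Lemma 4, this takes $O(\sqrt n)$ rounds and leaves their debts at most $C_0u$.

Let $K=\lfloor n^{1/4}\rfloor$, and repeat the following cycle while at least $n^{3/4}$ rounds of $nV$ remain.

1. Make member 1 the leader, and ride down $K$ times.
2. For $j=1,\dots,m-1$, ride up until the leader reaches member $j+1$, and make that member the leader.
3. Ride up to level 1. Hover until all members are again within $C_0u$ of it.

Each change of leader takes $O(\log n)$ rounds and moves each member by $O(u\log n)$. Apart from $O(\log n)$ rounds, member $j\ge2$ lies above the leader and covers until it is reached. Until then, its depth below level 1 at time $\tau$ of the cycle is $\alpha\gamma_j\tau+O(u\log n)$.

Let $\tau_j$ be the time at which member $j$ finishes its ascent. Put $\tau_0=K$ and $\gamma_{m+1}=0$. Equating depths gives
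$$\alpha\gamma_j\tau_{j-1}-(1-\alpha)\gamma_j(\tau_j-\tau_{j-1})=\alpha\gamma_{j+1}\tau_j+O(u\log n),$$
and hence
$$\tau_j=\frac{\tau_{j-1}}{1-\alpha+\alpha\gamma_{j+1}/\gamma_j}+O(\log n).$$
Thus $\tau_m=O(K)$ and $\tau_m\ge K(1-\alpha/2)^{-m}-O(\log n)$.

A member that has finished its ascent is faster than the later leaders, so it stays within $O(u\log n)$ of them. The final hovering therefore takes $O(\log n)$ rounds. Every ride up is a miss, so a cycle has at most $K+O(\log n)$ covers. The preparation and the final idle rounds add $o(n)$. ∎

### B.5 Reaching a Calm State

**Lemma 6.** *Consider the randomized variant with $g\ge2$, and fix $t_0\ge2$. For every sufficiently small $b>0$, some scores lead to a calm state with leader $t_0$ and balance $b$. The probability of the prescribed draws is positive and independent of $b$.*

*Proof.* Before round $t_0$, play $S_t=0$ and prescribe the newborn expert. Then $\hat s_t=0$ and all balances stay zero.

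In round $t_0$, prescribe the newborn again, and play a positive score small enough that no gain is positive. Expert $t_0$ moves to 1. Every other expert is below 1, because its misses occur at radii at most 0 and follow an initial cover.

In the next round, prescribe the highest of the other experts, at some $y\in[0,1)$. Play $y+\alpha(1-y)+b$. By (3), only expert $t_0$ gains, and it gains $b$. All these draws use the prior weights. ∎

**Lemma 7.** *Consider SAOCP with $\alpha=0.1$ and $g\ge8$. For every sufficiently large even $t_0$, some scores lead to a calm state with leader $t_0$ and arbitrarily small balance. All scores and all outputs $\hat s_t$ lie in $[0,D]$.*

*Proof.* Let $Q=81(\#\text{misses})+\#\text{covers}$, including the current round. An expert moves up by $9/\sqrt Q$ or down by $1/\sqrt Q$. Put $c_j=(81+j)^{-1/2}$, so that $0.1036<c_j<0.1105$ for $1\le j\le12$.

**A loop.** Suppose that an expert born in an even round at level $h$ has just missed and become the leader. Suppose that the output in that round was $h+\xi$, with $0<\xi<1$. Number the following rounds as steps $0,1,\dots$, and fix an even $q\le12$.

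At steps $0,\dots,q-1$, ride down. At step $j\le q$ the leader is at $y_j=h+1-c_1-\dots-c_j$. The later births behave as follows.

- The expert born at step 0 misses once. At step $j\ge1$ it is at $y_{j-1}+\xi$.
- The expert born at step $j\ge1$ covers and then misses. At step $j+2$ it is at $y_{j-1}-1+9/\sqrt{82}$, between $0.30$ and $0.34$ above the leader. This gap then shrinks by at most $0.0062$ per round, so it stays above $0.24$ until step $q$.

Call the experts born before the leader *seniors*. We verify below that
$$\text{every senior is more than }0.14\text{ above the leader at step }q.\tag{6}$$

Put $\xi'=\min\{\xi,0.01\}/2$. At step $q$, play $y_q+\alpha c_q+\theta$ with $0<\theta<\alpha\xi'$. By (3) and (6), only the newborn at $y_{q-1}$ gains, and it gains $\theta$. It falls to $y_{q-1}-1$, while the leader rises by between $0.68$ and $0.71$.

Both are active at step $q+1$, since the leader's age is at most 14 and its lifetime is at least 16. If the leader's balance was small enough, (2) and continuity let us choose $\theta$ so that their weighted average is exactly $y_q+\xi'$.

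At step $q+1$ the newborn is at $y_q$. Apart from it and the expert at $y_{q-1}-1$, every expert lies above $y_q+\xi'$. Play $y_q+\alpha\xi'-b'$, with $b'>0$ as small as desired. The newborn gains $b'$ and misses. No other expert gains, and both experts with positive balance fall into debt. We are back at the start of a loop, $q+2$ rounds later, at the level $y_q$.

**Proof of (6).** Assume that $q\in\{8,10,12\}$ and that all levels $h$ lie in $[0.3,0.73]$. A senior with at least two misses descends by at most $1/\sqrt{162}<0.0786$ per round. Once at or above the leader, it therefore stays above throughout the descent.

We show by induction that at step 2 every senior has at least two misses and radius at least $1.07$.

By the description above, an expert that has just become a senior has one or two misses and at most 15 covers. At step 0 it lies in $[h-0.12,h+1)$, so it misses. Thus all seniors have at least two misses after step 0. Any senior that covers at step 0 or 1 is at least at $y_2>1.07$ at step 2.

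Consider a senior that misses at both steps. If it is a new senior, it rises by at least $9/\sqrt{258}+9/\sqrt{339}>1$, which suffices. Otherwise, let $Q\ge162$ be its count on entering step 2 of the previous loop. Since then it has had at most 12 covers and at least two misses. Its net displacement is at least
$$\frac9{\sqrt{Q+93}}+\frac9{\sqrt{Q+174}}-\frac{12}{\sqrt Q}>0.$$
This completes the induction step.

If a senior is at or above the leader at step 2, its gap at step $q$ is at least $6(0.1036-0.0786)=0.15$. Otherwise it misses at steps 0, 1 and 2. It then has at least four misses, and each later downward move is less than $0.54$ times the leader's. It rises until it is at or above the leader, at a radius of at least $1.07$. Its final gap is therefore at least $0.46(1.07-0.73)>0.15$. This proves (6).

**The first loop.** Play $S_1=1$. In round 2, experts 1 and 2 are at 1 and 0, and the prior gives $\hat s_2=8/9$. Playing $S_2=8\alpha/9-b$ makes expert 2 the leader, with $h=0$ and $\xi=8/9$.

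Run a loop with $q=4$. Its only senior is expert 1, which misses at step 0, reaches $1.594\ldots$, and then covers five times. It satisfies (6). At step 0 of the next loop it lies in $(1.2,1.3)$ and meets the description of a new senior. The induction can thus start with leader 8, at level $0.562\ldots$.

**Timing.** Loops of lengths $10,12,14$ change the level by
$$\Delta_{10}=0.1345\ldots,\qquad\Delta_{12}=-0.0756\ldots,\qquad\Delta_{14}=-0.2836\ldots.$$
Write $t_0-8$ as a sum of tens and twelves. Exchanging five twelves for six tens raises the total change of level by less than $1.19$. For large $t_0$ we can therefore put the total in $(-1.19,0]$, using a number of twelves that tends to infinity.

Exchanging two twelves for a ten and a fourteen raises the total by $c_9+c_{10}-c_{11}-c_{12}\in(0.002,0.003)$. At most 600 such exchanges put it in $(-0.003,0]$.

While both rising and falling loops remain, use a rising loop if $h\le0.59$ and a falling loop otherwise. This keeps $h\in[0.3,0.73]$. Once one kind is exhausted, $h$ moves monotonically to its final value near $0.56$. The last loop makes expert $t_0$ the leader, and all outputs are at most $1.73<D$. ∎

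### B.6 Proof of Theorem 2

Fix $\varepsilon\in(0,1/4]$. Suppose that block $[n,2n)$ starts in a calm state with hovering leader $n/2$. Since $g\ge2$, this expert is active in all rounds before $3n/2$. At a fixed generic $s_0\in(1,1+\varepsilon)$, use Lemma 4 to make expert $n$ the leader.

The intervals supplied by Lemma 5 cover almost all of $(1+\varepsilon,2)$. Choose finitely many disjoint subintervals of them, inside $(1+\varepsilon,2)$, with total length at least $1-2\varepsilon$. Apply Lemma 5 on each, and hover elsewhere. For $k\ge k(\varepsilon)$, at most $4\varepsilon n$ rounds of the block are covered. The block ends in a calm state with hovering leader $n$.

Choose $k_0\ge k(1/4)$ large, and apply Lemma 6 or Lemma 7 with $t_0=2^{k_0-1}$. Hover until round $2^{k_0}$. Then run block $k$ with a parameter $\varepsilon_k\to0$ that decreases slowly enough to keep $k\ge k(\varepsilon_k)$. The number of covered rounds up to $T$ is at most
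$$2^{k_0}+\sum_{k_0\le k\le\log_2T}4\varepsilon_k2^k=o(T).$$
It remains to meet the conditions on the leader's balance.

For SAOCP, Lemmas 4 and 7 let us choose each new balance small enough for the current block and the next. Every block contains a change of leader, and marks alter the balance by less than a factor of two in total. The construction therefore continues forever, which proves (a).

For the randomized variant, fix $T$ and carry the construction to the end of its block. There are at most $2T$ changes of leader, each replacing $b$ by $b^{1/3}$. Choose the initial balance so small that all balances stay below $b_*(T)$, and the failure probabilities in Lemma 4 sum to at most $1/4$. Marked experts are drawn with total probability at most $\sum_t2^{-t-2}\le1/4$. The scores constructed along the prescribed draws form a fixed sequence. On that sequence, these draws occur with at least half the probability in Lemma 6, which depends only on $\alpha$ and $g$. This proves (b). ∎
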